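# Thermodynamic costs of running a Turing machine one step at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolchinsky and Wolpert showed that when a Turing machine is realized by a single physical process with an upper-semicomputable heat function, the minimal heat is set by the Kolmogorov complexity of the input given the output. We show that this bound is far from tight when the machine runs step by step and the heat of each step is upper-semicomputable. We measure heat in units of $kT$ and complexity in nats, and take the worst case over inputs of complexity at most $\kappa$, a computable function of $n$. For a machine that erases $n$ unbounded registers, one per step, and $\kappa\gg\ln n$, the optimal heat is asymptotic to $\min_{0<\theta<1}[\kappa+n\ln(\pi\theta/\sin\pi\theta)]/\theta$. For any machine that merges at most $D$ configurations per step and sends $D^n$ effectively listed inputs to one output, and $\ln n\ll\kappa\ll n$, the heat is at least $(1-o(1))\pi\sqrt{2\kappa n/3}$. This constant is attained by an eraser. In particular, under any such realization, a universal Turing machine has programs of length $\ell$ and complexity $O(\ln^2\ell)$ that generate heat $\Omega(\sqrt\ell\ln\ell)$. All machines are assumed never to re-enter their start state.

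## I. Introduction

Zurek proposed that the minimal thermodynamic cost of turning an input $x$ into an output $y$ is the conditional Kolmogorov complexity $K(x|y)$ [1]. Kolchinsky and Wolpert gave this proposal a precise form within stochastic thermodynamics [2]. For any Turing machine (TM), they constructed a *dominating realization*, which generates heat

$$Q_{\rm dom}(x)=kT\ln 2\cdot K(x|y).\tag{1}$$

This heat function is not computable. It is, however, upper-semicomputable, so it is the limit of an effective sequence of ever better computable realizations. No upper-semicomputable heat function improves on it by more than an additive constant.

In that analysis, one physical process carries out the whole computation. An actual computer applies its update function over and over, and the second law constrains every application. Kolchinsky and Wolpert left the thermodynamics of this more mechanistic picture open, and asked in particular how heat depends on the number of steps [2, Sec. VII].

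In this paper we apply their optimality criterion to the update function. One might expect Eq. (1) to survive with a small correction, since Kolmogorov complexity obeys an approximate chain rule. We find instead that for compressible inputs, the worst-case heat is governed by the *geometric mean* of the complexity of the input and the amount of memory erased.

### A. Summary of results

We set $kT=1$ and write $\mathcal K=\ln2\cdot K$ for complexity in nats. A *stepwise realization* of a machine is a realization of its update function. We call it *semicomputable* if the heat of a step is an upper-semicomputable function of the configuration. We assume that no machine re-enters its start state.

Our results are expressed through the functions

$$\Lambda(\theta)=\ln\frac{\pi\theta}{\sin\pi\theta},\qquad \Phi(\kappa,n)=\min_{0<\theta<1}\frac{\kappa+n\Lambda(\theta)}{\theta}.\tag{2}$$

Below, $\kappa$ is a computable function of $n$.

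(1) For each computable $\theta\in(0,1)$, every machine has a semicomputable stepwise realization that generates heat at most $[\mathcal K(x|y)+m(x)\Lambda(\theta)]/\theta$. Here $m(x)$ counts the logically irreversible steps taken on input $x$ (Theorem 1).

(2) This construction is asymptotically optimal for a machine that erases $n$ unbounded registers, one per step. If $\kappa/\ln n\to\infty$, the optimal worst-case heat over inputs of complexity at most $\kappa$ is $(1+o(1))\Phi(\kappa,n)$ (Theorem 2).

(3) Suppose that each configuration of a machine has at most $D$ predecessors, and that $D^n$ effectively listed inputs share an output. If $\ln n\ll\kappa\ll n$, every semicomputable stepwise realization generates heat at least

$$(1-o(1))\,\pi\sqrt{2\kappa n/3}\tag{3}$$

on one of these inputs of complexity at most $\kappa$. This applies to every universal TM. For every $D$, an eraser attains the constant (Theorem 3).

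(4) For bit-by-bit erasure, no semicomputable stepwise realization dominates the others, even up to a constant factor (Proposition 4).

The lower bound of [2] for the inputs in (3) is at most $\kappa$. Equation (3) exceeds it by a factor of order $\sqrt{n/\kappa}$.

### B. Prior work

Kolchinsky extended Zurek's bound to noisy and quantum processes [3], and Ebtekar and Hutter derived further generalizations from conservation of randomness [4]. For a deterministic computation, these bounds are again of size $\mathcal K(x|y)$. The costs of dividing a computation into steps or gates have been studied for molecular TMs [5], periodic processes [6] and circuits [7]. Those works concern entropy production relative to an input distribution.

The closest mathematical results come from algorithmic information theory. Gács showed that the two-term chain rule has an unavoidable logarithmic error [8]; see also [9]. Muchnik [10] and Bauwens [11] showed that semicomputable predictions cannot be split into predictions for odd and even bits without loss.

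Proposition 6 of [11] implies that every semicomputable stepwise realization of bit erasure exceeds $\mathcal K(x)$ by $\Omega(n)$ on some $n$-bit strings. That argument does not control the complexity of the strings, and by our Theorem 1 their complexity must be linear in $n$ for some realizations. Our step weights also correspond to betting strategies with lower-semicomputable betting ratios. Barmpalias and Liu showed that these do not characterize Martin-Löf randomness [12]. To our knowledge, neither the square-root law nor the function $\Phi$ appears in this literature.

We use the standard method of reducing statements about complexity to games [13]. The basic move of waiting for the opponent to favor one branch, and then taking another, appears in [11]. Our contribution is a pair of asymptotically matching strategies, and the transfer of the lower bound to arbitrary machines.

### C. Notation

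$K$ denotes prefix complexity. We use three standard facts [14]: $K(x|y)$ is upper-semicomputable, $\sum_x2^{-K(x|y)}\le1$, and $K(x|y)\le K(x)+O(1)$. We write $a_n\ll b_n$ when $a_n/b_n\to0$. Error terms may depend on the machine and on the realization.

## II. Background

### A. Machines

A *machine* has a decidable set of configurations and a computable update function $F$, defined on the non-halting configurations. Each input has its own initial configuration, and each output has exactly one halting configuration. Both correspondences are computable.

We assume that initial configurations have no predecessors. For a TM, this holds if the start state is never re-entered. Without this assumption, two runs could differ only in their starting time, and information could be discarded with no step paying for it.

A step $c\mapsto F(c)$ is *merging* if $F(c)$ has more than one predecessor, and we assume that this is decidable. We write $m(x)$ for the number of merging steps taken on input $x$. A machine has *fan-in at most $D$* if no configuration has more than $D$ predecessors. A TM with the standardized halt state of [2] and a start state as above is a machine with finite fan-in.

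The configurations on halting runs form a forest, in which $F(c)$ is the parent of $c$. Each tree has an output as its root, and the inputs that produce it as its leaves.

Our main example is the *eraser* $E_D$, for $2\le D\le\infty$. Its inputs are tuples $(x_1,\dots,x_n)$ over an alphabet of size $D$. When $D=\infty$, each entry is an arbitrary binary string. Its configurations are $(n;x_1,\dots,x_t)$ with $0\le t\le n$. Each step deletes the last entry, and the output is $n$.

### B. Stepwise realizations

Proposition 1 of [2] states that a real function $G$ is the heat function of some realization of a partial map $f$ on a countable set if and only if $\sum_{x:f(x)=y}e^{-G(x)}\le1$ for all $y$.

We apply this to $F$, restricted to configurations on halting runs. A stepwise realization is then described by a step heat function $q$ that obeys

$$\sum_{c:F(c)=v}e^{-q(c)}\le1\qquad\text{for all }v.\tag{4}$$

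We call $w(c)=e^{-q(c)}$ the *weight* of $c$. The heat $Q(x)$ generated on input $x$ is the sum of $q$ along the run.

If $q$ is upper-semicomputable, then $Q$ is an upper-semicomputable heat function for the input-output map. The optimality theorem of [2] therefore gives $Q(x)\ge\mathcal K(x|y)-O(1)$.

The semicomputable class lies between two classes for which our question is easy.

- If $q$ is computable, then among any $N$ listed inputs with a common output, a search finds one with $Q(x)\ge\ln N-1$. That input is as simple as the list itself.
- If $q$ is unrestricted, let $\mu(c)$ be the sum of $e^{-Q_{\rm dom}(x)}$ over the runs through $c$. Then $q(c)=\ln[\mu(F(c))/\mu(c)]$ obeys Eq. (4) and gives $Q\le Q_{\rm dom}$.

## III. A family of stepwise realizations

We first show that a semicomputable stepwise realization can exploit the compressibility of its input.

**Theorem 1.** *Consider any machine and any computable $\theta\in(0,1)$, which may depend computably on the output. There is a semicomputable stepwise realization such that, for every input $x$ that halts with output $y$,*

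$$Q(x)\le\frac{\mathcal K(x|y)+m(x)\Lambda(\theta)}{\theta}.\tag{5}$$

The proof is in Appendix A. Each time a shorter description of $x$ is discovered, the construction sends some load from the root toward $x$. A configuration that has received total load $S$ keeps weight $(1-S)^{1/\theta}$ in reserve. It gives the rest to the predecessors toward which the load was sent.

Equation (5) trades a charge per nat of complexity against a charge per merging step. Euler's product for the sine gives

$$\Lambda(\theta)=\sum_{j\ge1}\frac{\zeta(2j)}{j}\theta^{2j}=\frac{\pi^2}{6}\theta^2+O(\theta^4).\tag{6}$$

The charge per step, $\Lambda(\theta)/\theta$, can thus be made arbitrarily small.

Optimizing over $\theta$ gives $\Phi(\kappa,n)=n\Phi(\kappa/n,1)$. From Eq. (6), and from $\Lambda(1-\delta)=\ln(1/\delta)+O(\delta)$, we obtain

$$\Phi(s,1)=\begin{cases}(1+o(1))\,\pi\sqrt{2s/3}&\text{as }s\to0,\\ s+\ln s+1+o(1)&\text{as }s\to\infty.\end{cases}\tag{7}$$

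## IV. Minimal heat of stepwise realizations

Let $A_n$ be a set of inputs with common output $y_n$. Let $\kappa_n$ be a computable sequence of positive integers. The worst-case heat of a realization at complexity $\kappa_n$ is

$$W_n=\max\{Q(x):x\in A_n,\ \mathcal K(x|y_n)\le\kappa_n\}.$$

The dominating realization of [2] has $W_n\le\kappa_n$.

### A. Erasing registers

**Theorem 2.** *Consider $E_\infty$, let $A_n$ be the set of all $n$-tuples, and suppose that $\kappa_n\gg\ln n$. Every semicomputable stepwise realization obeys*

$$W_n\ge(1-o(1))\,\Phi(\kappa_n,n).$$

*Some semicomputable stepwise realization obeys $W_n\le\Phi(\kappa_n,n)+1$.*

For example, if the registers carry one nat of algorithmic information each on average, the optimal worst-case heat tends to $\Phi(1,1)\approx2.81$ per register. This number does not depend on the reference machine used to define $K$.

Theorem 2 is also a statement about the chain rule. The step heat $\mathcal K(x_t|n,x_1,\dots,x_{t-1})$ is upper-semicomputable and obeys Eq. (4). Its sum over $t$ therefore reaches $(1-o(1))\Phi(\kappa_n,n)$ on some tuple of complexity at most $\kappa_n$. This bound is optimal among real-valued upper-semicomputable conditional code lengths.

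### B. Turing machines

A TM might try to avoid this cost by compressing its input first, or by merging runs in some unusual order. The next result shows that the leading term for compressible inputs cannot be reduced in such ways.

**Theorem 3.** *Consider a machine with fan-in at most $D$, where $2\le D<\infty$. Suppose that a finite list $A_n$ of at least $D^n$ inputs with a common output can be computed from $n$, and that $\ln n\ll\kappa_n\ll n$. Every semicomputable stepwise realization obeys*

$$W_n\ge(1-o(1))\,\pi\sqrt{2\kappa_nn/3}.$$

*For $E_D$, with $A_n$ the set of all $n$-tuples, some semicomputable stepwise realization attains this bound asymptotically.*

Now fix an output $y$ and a universal TM, which simulates any prefix TM when given a suitable fixed prefix. Let $A_n$ consist of the programs that specify $n$, read and discard $\lceil n\log_2D\rceil$ further bits, and print $y$. They have length $\ell=n\log_2D+O(\ln n)$. Taking $\kappa_n$ of order $\ln^2n$ gives programs with

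$$Q_{\rm dom}(x)=O(\ln^2\ell),\qquad Q(x)=\Omega(\sqrt\ell\,\ln\ell).$$

Thus no semicomputable stepwise realization of a universal TM comes within a constant factor of Eq. (1).

The lower bounds are proved in Appendices B–D. Informally, they hold because improving a step is a permanent commitment. If the heat of one predecessor is lowered to $s$, then Eq. (4) keeps the heat of every other predecessor at or above

$$f(s)=-\ln(1-e^{-s})\tag{8}$$

from then on. A short program can watch the sequence of improvements and steer its input into the branches that have become expensive. The constant in Theorem 3 comes from the area $\int_0^\infty f(s)\,ds=\pi^2/6$.

### C. Absence of a dominating realization

The optimal realizations above are tuned to the sequence $\kappa_n$. For bit erasure, such tuning is unavoidable.

**Proposition 4.** *For each semicomputable stepwise realization of $E_2$ there is a constant $C$ such that, for all $n\ge2$ and $1\le r\le n$, at least one of the following holds.*

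1. *Some $n$-bit string has $\mathcal K(x)\le C\ln n$ and $Q(x)\ge r\ln2$.*
2. *Some $n$-bit string has $\mathcal K(x)\le Cr\ln n$ and $Q(x)\ge n\ln2$.*

The proof is in Appendix E. Take $r=\lceil n^{2/3}\rceil$. Theorem 1 with $\theta=n^{-1/2}$ erases strings of the first kind with heat $O(n^{1/2}\ln n)$. With $\theta=n^{-1/6}$, it erases strings of the second kind with heat $O(n^{5/6}\ln n)$. So at every large length, one of these two fixed realizations beats the given one on some input by a factor $\Omega(n^{1/6}/\ln n)$.

## V. Discussion

Consider the erasure of $n$-bit strings of complexity at most $\kappa$, with $\ln n\ll\kappa\ll n$. A computable realization needs heat of order $n$ in the worst case. Passing to limits of effective improvements lowers this to $\kappa$ if the erasure is a single process. If it proceeds bit by bit, and no step is ever made worse, the heat falls only to $\pi\sqrt{2\kappa n/3}$.

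Our lower bounds concern the worst input of a given complexity, and particular inputs can be much cheaper. They use only Eq. (4) and semicomputability, so they remain valid under further physical restrictions. Our upper bound makes the same idealizations as [2]. In addition, it lets the heat of a step depend on the entire configuration.

We have not determined the optimal heat for finite $D$ when $\kappa$ is proportional to $n$. Also, Theorems 1 and 3 match for machines that use $(1+o(1))n$ merging steps on $A_n$. For machines that use many more, the optimum may depend on the shape of the tree of runs.

## Appendix A: Proof of Theorem 1

Let $\gamma=e^{\Lambda(\theta)}$. For an input $x$ with output $y$, let $\mu(x)=e^{-\mathcal K(x|y)}$. This function is lower-semicomputable. We can therefore enumerate pairs $(x,\delta)$, with $\delta$ a positive rational, so that the amounts paired with $x$ sum to $\mu(x)$. The amounts belonging to one output sum to at most 1.

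Each node $v$ has a load $S_v$, and each non-root node $c$ has a weight $w(c)$. All start at 0. Write $\rho_v=(1-S_v)^{1/\theta}$.

To process $(x,\delta)$, carry the amount $\delta$ from the root to the leaf $x$. On arriving at a node $v$ with amount $\delta$, add $\delta$ to $S_v$. If $v$ is not the leaf, let $c$ be the next node and proceed as follows.

- If the step $c\mapsto v$ is not merging, set $w(c)=1$ and carry $\delta$ to $c$.
- If it is merging, increase $w(c)$ by the amount by which $\rho_v$ has just dropped. Then carry $\delta\,w(c)^{-\theta}/\gamma$ to $c$, using the new weight.

We show by induction on depth that no load ever exceeds 1, so that the procedure is well defined. This holds at the root, and it is inherited across non-merging steps.

Consider a merging step $c\mapsto v$. Let $0=w_0<w_1<\dots<w_k=W$ be the values that $w(c)$ has taken so far. At the $j$-th increase, $\rho_v$ drops from $r+w_j-w_{j-1}$ to some value $r$. All later gains of $c$ are taken out of $r$, so $r\ge W-w_j$. By concavity of $r\mapsto r^\theta$, the amount that arrived at $v$ on this occasion was

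$$(r+w_j-w_{j-1})^\theta-r^\theta\le(W-w_{j-1})^\theta-(W-w_j)^\theta.$$

Multiplying by $w_j^{-\theta}$ and summing over $j$ gives

$$\gamma S_c\le\int_0^W\theta(W-w)^{\theta-1}w^{-\theta}\,dw=\theta\,\Gamma(\theta)\Gamma(1-\theta)=\gamma.$$

This completes the induction.

The weights of the children of any node sum to at most 1. They are computable at each stage, never decrease, and eventually become positive. Their limits therefore define a semicomputable stepwise realization, with $q=-\ln w$.

Every weight used in the construction is at most its limit. At the leaf $x$, we thus have

$$1\ge\lim S_x\ge\mu(x)\,e^{\theta Q(x)}\gamma^{-m(x)}.$$

Taking logarithms gives Eq. (5). ∎

## Appendix B: A game on trees

The game is played on a rooted tree, with a threshold $h>0$. Every non-root node has a weight, initially 0. The *heat* of an edge is minus the logarithm of the weight of its lower endpoint.

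In each round, the *challenger* names a leaf. The *builder* then raises weights, keeping the total weight of the children of each node at most 1. He *survives* the round if the heat from the root to the named leaf is at most $h$. Otherwise the game ends.

Let $\mathcal T_n$ be the tree of depth $n$ in which every internal node has children $1,2,3,\dots$. The *height* of a node is its distance from the leaves.

In a *pointer strategy*, each internal node points to one child, initially the first. The challenger names the leaf reached by following the pointers. After each survived round, she advances one pointer on that path to the next child. A node that leaves the path never returns to it.

**Lemma 5.** *For each $\varepsilon\in(0,1/8)$ there are constants $h_0$, $C$ and $\omega\in(0,1)$ with the following property. Let $n\ge2$, $\kappa>0$ and $h_0\le h\le(1-2\varepsilon)\Phi(\kappa,n)$. Then there is a pointer strategy on $\mathcal T_n$ against which the builder survives at most $n^Ce^{(1-\varepsilon)\kappa}$ rounds. At nodes of height at least 2, it advances the pointer only when the current child has weight at least $\omega$.*

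### 1. Constants

For $z\ge0$ and $\tau>0$, define

$$J(z,\tau)=\max_{0\le\theta<1}[\theta z-\tau\Lambda(\theta)].$$

This function is non-negative, nondecreasing in $z$, nonincreasing in $\tau$, and homogeneous of degree one. Equation (2) gives $J(\Phi(\kappa,n),n)\le\kappa$.

The maximizer is $\vartheta(z/\tau)$, where $\vartheta$ is the inverse of $\Lambda'$. By Eq. (6), $\vartheta$ is increasing and concave with $\vartheta(0)=0$, so

$$\vartheta(\lambda s)\le\lambda\,\vartheta(s)\qquad\text{for }\lambda\ge1.\tag{B1}$$

Equation (6) also shows that $\Lambda(\theta)\ge\theta^2$ and that $\Lambda(\theta)/\theta$ is increasing.

We choose the following constants in order. They depend only on $\varepsilon$.

(a) Set $\theta_1=1-\varepsilon/4$, $\beta=\varepsilon/(2\Lambda(\theta_1))$ and $\theta_{\max}=\vartheta(3/\beta)<1$.

(b) Choose $\alpha>0$ so that $\Lambda(\theta/(1+\alpha)^2)\ge(1-\varepsilon/4)\Lambda(\theta)$ for all $\theta\le\theta_{\max}$. This is possible because $\Lambda(\theta)/\theta^2$ is continuous and positive on $[0,\theta_{\max}]$.

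(c) Choose an integer $B>1/\varepsilon$ with $(\varepsilon+1/B)/(\varepsilon-1/B)\le1+\alpha$.

(d) Choose $\eta>0$ and $U>2\eta$ so that $\alpha U/2\ge\Lambda(\theta_{\max})/\theta_{\max}$ and, for all $\theta\in(0,\theta_{\max}]$,

$$\int_0^{U/2-\eta}\theta e^{-\theta s}\big(e^{\theta f(s+2\eta)}-1\big)\,ds\ge(1-\varepsilon/4)\big(e^{\Lambda(\theta)}-1\big).\tag{B2}$$

Here $f$ is given by Eq. (8). To see that (d) is possible, note the beta integral

$$\int_0^\infty\theta e^{-\theta s}(1-e^{-s})^{-\theta}\,ds=e^{\Lambda(\theta)}.$$

After division by $\theta^2$, the left side of Eq. (B2) extends continuously to $\theta=0$. As $\eta\downarrow0$ and $U\uparrow\infty$, this quotient increases pointwise to $(e^{\Lambda(\theta)}-1)/\theta^2$. At $\theta=0$ this uses $\int_0^\infty f=\pi^2/6$. The limit is continuous and positive on $[0,\theta_{\max}]$, so Dini's theorem gives Eq. (B2).

(e) Set $X=U+f(2\eta)$, $h_0=\max\{1,1/\beta,BX\}$ and $\omega=e^{-U}(1-e^{-\eta})$.

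### 2. Prices

For a height $t\ge1$ and a *budget* $b\in[0,h]$, define the *price*

$$p_t(b)=e^{-J(b+\varepsilon h,\,\tau_t)}\le1,\qquad\text{where }\tau_t=\beta h+(1-\varepsilon)(t-1).$$

It is nonincreasing in $b$. Inserting $\theta_1$ in the definition of $J$ gives $J(b+\varepsilon h,\beta h)\ge\theta_1(b+\varepsilon h)-\varepsilon h/2\ge b$. Hence

$$p_1(b)\le e^{-b}.\tag{B3}$$

The *band* of $b$ is $i=\lfloor Bb/h\rfloor\in\{0,\dots,B\}$. For each height $t\ge2$ and band $i$, set

$$\theta^+=\vartheta\!\left(\frac{((i+1)/B+\varepsilon)h}{\tau_{t-1}}\right)\le\theta_{\max},\qquad\theta=\frac{\theta^+}{(1+\alpha)^2}.$$

We claim that for $b$ in band $i$ and $0\le\xi\le\min\{X,b\}$,

$$p_{t-1}(b-\xi)\ge p_t(b)\,\exp\big[(1+\alpha)\theta\xi-(1-3\varepsilon/4)\Lambda(\theta)\big].\tag{B4}$$

To prove this, let $z=b+\varepsilon h$, and let $\theta'$ be the maximizer for $J(z-\xi,\tau_{t-1})$. Since $\xi\le h/B$, Eq. (B1) and (c) give $(1+\alpha)\theta\le\theta'\le\theta^+$. Inserting $\theta'$ in the definition of $J(z,\tau_t)$ gives

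$$J(z,\tau_t)-J(z-\xi,\tau_{t-1})\ge\theta'\xi-(1-\varepsilon)\Lambda(\theta').$$

By (b), $(1-\varepsilon)\Lambda(\theta^+)\le(1-3\varepsilon/4)\Lambda(\theta)$. This proves Eq. (B4).

Since $h\ge1$, Eq. (B1) also gives $\theta^+\ge\vartheta(\varepsilon/(\beta+1))/n$. We can therefore choose $R=O(n^2)$, with $R\ge2$, so that for all heights and bands,

$$\frac1R\le\theta\eta e^{-U},\qquad\frac1{R-1}\le\frac\varepsilon2\Lambda(\theta).\tag{B5}$$

### 3. The strategy

After a survived round, consider an internal node $v$ of height $t$ on the named path. Its budget $b$ is $h$ minus the current heat from the root to $v$. The heat from $v$ to the named leaf is then at most $b$. Since weights only rise, the budget and band of a fixed node never decrease from one round to the next.

Let $i$ be the current band of $v$. The *clock* $S$ of $v$ is $R^{-(i+1)}$ times the sum of the prices $p_t(b)$ over its rounds in band $i$, including the present round.

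For $t\ge2$, define $u$ by $S=1-e^{-\theta u}$, with $u=\infty$ if $S\ge1$. Let $a$ be the value that $u$ had when the pointer of $v$ was last advanced in band $i$. Set $a=0$ if this has not happened.

A node of height 1 always *requests a move*. A node of height at least 2, whose current child has weight $w$, requests a move if

$$u\le U\qquad\text{and}\qquad w>e^{-a}-e^{-u-\eta}.\tag{B6}$$

The challenger advances the pointer of the requesting node nearest the root.

Since $a\le u\le U$, Eq. (B6) implies $w\ge\omega$, as the lemma requires. It also maintains the following invariant:

> The current child and all later children of $v$ have total weight at most $e^{-a}$, now and in the future.

This is trivial when $a=0$. After an advance, the remaining children have total weight at most $e^{-a}-w<e^{-u}$, and $u$ becomes the new value of $a$.

### 4. No clock reaches 1

We use induction on height. At height 1, each round through the node uses a new child, whose weight is at least $e^{-b}$. By Eq. (B3), the prices at that node sum to at most $1<R$.

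Now suppose that the clock of a node $v$ of height $t\ge2$ reaches 1 in band $i$. Let $c$ be its current child in the first round in which this happens, and let $a$ be the value in force in that round. During the rounds of band $i$ that pass through $c$, the variable $u$ runs from $a$ to $\infty$. For $s>a$, define

$$\xi(s)=\begin{cases}a+f(s-a+2\eta)&\text{if }s\le U-\eta,\\ a&\text{otherwise.}\end{cases}$$

Note that $\xi(s)\le X$. We claim that in the round in which $u$ first reaches or passes $s$, the edge from $v$ to $c$ has heat at least $\xi(s)$.

For $s>U-\eta$, this is the invariant. Suppose that $s\le U-\eta$. One round adds at most $1/R$ to the clock, and Eq. (B5) gives $e^{-\theta s}-e^{-\theta(s+\eta)}\ge1/R$. So that round ends with $u\le s+\eta\le U$.

The clock is then still below 1, so $c$ is visited again. Hence neither the pointer of $v$ nor that of an ancestor was advanced, and $v$ made no request. By Eq. (B6),

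$$w(c)\le e^{-a}-e^{-s-2\eta}=e^{-\xi(s)}.$$

This proves the claim.

Let $P$ be the sum of the prices at $c$ in these rounds. The budget of $c$ is the budget of $v$ minus the heat of the edge between them. Using Eq. (B4) and $dS=\theta e^{-\theta u}du$, we obtain

$$\frac P{R^{i+1}}\ge e^{-(1-3\varepsilon/4)\Lambda(\theta)}\,I,\qquad I=\int_a^\infty\theta e^{-\theta s}e^{(1+\alpha)\theta\xi(s)}\,ds.$$

Shifting the variable of integration by $a$ gives

$$I\ge e^{\alpha\theta a}\left[1+\int_0^{\max\{0,\,U-\eta-a\}}\theta e^{-\theta s}\big(e^{\theta f(s+2\eta)}-1\big)\,ds\right].$$

If $a\ge U/2$, then (d) gives $I\ge e^{\Lambda(\theta)}$. If $a<U/2$, then Eq. (B2) gives

$$I\ge1+(1-\varepsilon/4)\big(e^{\Lambda(\theta)}-1\big)\ge e^{(1-\varepsilon/4)\Lambda(\theta)}.$$

In both cases, Eq. (B5) yields

$$\frac P{R^{i+1}}\ge e^{\varepsilon\Lambda(\theta)/2}>\frac R{R-1}.$$

On the other hand, the band of $c$ is at most $i$ in all of these rounds. The induction hypothesis therefore gives $P<R+\dots+R^{i+1}<R^{i+1}\cdot R/(R-1)$. This is a contradiction.

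### 5. Counting rounds

The root always has budget $h$, so it is always in band $B$. If the builder survives $N$ rounds, then $Np_n(h)<R^{B+1}$.

We have $\tau_n\ge(1-\varepsilon)n$ and $(1+\varepsilon)h\le(1-\varepsilon)\Phi(\kappa,n)$. By monotonicity and homogeneity of $J$, it follows that $p_n(h)\ge e^{-(1-\varepsilon)\kappa}$. Since $R=O(n^2)$, Lemma 5 follows. ∎

## Appendix C: Trees with bounded fan-in

**Lemma 6.** *Fix $2\le D<\infty$ and $\varepsilon\in(0,1/8)$, and take $h_0$, $C$ and $\omega$ from Lemma 5. There is $c_0>0$ such that the following holds for all large $n$, with $n'=\lfloor(1-4\varepsilon)n\rfloor$. Let $\mathcal T$ be a finite tree with at most $D$ children per node and at least $D^n$ leaves. If $\kappa>0$ and*

$$h_0\le h\le\min\{c_0n,\ (1-2\varepsilon)\Phi(\kappa,n')\},$$

*then the challenger can limit the builder to $n^Ce^{(1-\varepsilon)\kappa}$ survived rounds on $\mathcal T$.*

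*Proof.* The challenger simulates the strategy of Lemma 5 on $\mathcal T_{n'}$, mapping its nodes into $\mathcal T$ as they are needed. For a node $v$ of $\mathcal T$, let $|v|$ be the number of leaves in its subtree.

*Stems.* Suppose that $|v|\ge2$. The *stem* of $v$ is a path $v=v_0,v_1,\dots,v_l$ that always moves to a largest child, and stops as soon as $|v_l|\le(1-\varepsilon)|v|$. Its endpoint $v^*=v_l$ obeys

$$|v^*|\ge(1-\varepsilon)|v|/D.\tag{C1}$$

*Exits.* Suppose that at some moment $\prod_{j=1}^lw(v_j)\ge\omega$. Let $s_j=|v_{j-1}|-|v_j|$. Then $\sum_js_j\ge\varepsilon|v|$ and $\sum_j(1-w(v_j))\le\ln(1/\omega)$. So some $j$ has $s_j>0$ and

$$1-w(v_j)\le\frac{s_j\ln(1/\omega)}{\varepsilon|v|}.$$

Let the *exit* $v'$ be a largest sibling of $v_j$, so that $|v'|\ge s_j/D$. Define its *toll* as $\sigma=-\ln(1-w(v_j))$, evaluated at this moment and possibly infinite.

From now on, the edge into $v'$ has heat at least $\sigma$. Also $\sigma\ge\omega$, because $w(v_j)\ge\omega$. Therefore

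$$\ln\frac{|v|}{|v'|}\le\sigma+\ln\frac{D\ln(1/\omega)}{\varepsilon}\le C_1\sigma,\tag{C2}$$

where $C_1$ depends only on $D$ and $\varepsilon$.

*The map.* The root is mapped to the root. Consider a simulated node of height at least 2, with image $v$. Its first child is mapped to $v^*$. When its pointer advances, the challenger chooses an exit $v'$ and maps the second child to $(v')^*$. At the next advance she chooses an exit $v''$ from the stem of $v'$ and uses $(v'')^*$, and so on. The children of a simulated node of height 1 are mapped to distinct leaves below its image.

Give each mapped node the product of the real weights on the path from its parent's image to its own. Give unmapped nodes weight 0. By the last assertion of Lemma 5, a pointer at height at least 2 advances only when the current stem has weight product at least $\omega$. So the required exits exist.

The images of siblings are pairwise incomparable, so their simulated weights sum to at most 1. Simulated weights never decrease, and a simulated path has the same heat as its image. Each survived round on $\mathcal T$ is thus a survived round on $\mathcal T_{n'}$.

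*The map does not run out of room.* Suppose that, while constructing the next path, the challenger reaches a real node $v$. The path to $v$ consists of at most $n'$ complete stems, together with some passages from a node to its exit.

If the tolls on this path sum to more than $h$, she names any leaf in the subtree of $v$, and the builder loses. Otherwise, Eqs. (C1) and (C2) and the inequality $1-\varepsilon\ge D^{-3\varepsilon}$ give

$$|v|\ge D^{\,n-(1+3\varepsilon)n'}e^{-C_1h}\ge D^{\varepsilon n}e^{-C_1h}\ge e^h+2,$$

provided that $c_0$ is small and $n$ is large. So the next stem exists.

A simulated node of height 1 needs at most $e^h+1$ leaves, since each survived round gives weight at least $e^{-h}$ to a new child. The simulation can therefore continue until the builder loses, and Lemma 5 bounds the number of rounds. ∎

## Appendix D: Proofs of Theorems 2 and 3

The strategies above compare real numbers, and we have not shown them to be computable. The next lemma makes this unnecessary.

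**Lemma 7.** *Fix a semicomputable stepwise realization. Fix also an algorithm that, given integers $n,h\ge2$, lists a finite set $A$ of inputs with a common output. Suppose that on the tree formed by their runs, with threshold $h+1$, the challenger can limit the builder to $N\ge3$ survived rounds. Then some $x\in A$ obeys*

$$Q(x)\ge h,\qquad\mathcal K(x)\le\ln N+O(\ln\ln N+\ln n+\ln h).$$

*Proof.* The tree can be computed from $(n,h)$. Let $d$ be its depth, and restrict the builder to weights that are multiples of $3^{-h}/(2d)$. Both players now have finitely many choices in each round. Survival is decidable, since $e^{-h-1}$ is irrational. By exhaustive search, we can compute from $(n,h)$ a strategy that minimizes the largest number of rounds this builder can survive. That number is at most $N$.

Play this strategy against the following builder. He runs increasing rational approximations to the weights $e^{-q(c)}$. When a leaf is named, he continues until the product of the approximations along its path exceeds $e^{-h}$. He then answers with all current approximations, rounded down to the allowed grid.

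These answers are legal by Eq. (4). Each approximation on the named path exceeds $3^{-h}$, so rounding multiplies their product by at least $(1-1/(2d))^d\ge1/2$. He therefore survives every round in which he answers.

It follows that in some round $j\le N+1$ he never answers. The leaf $x$ named in that round has $Q(x)\ge h$. It can be computed from $(n,h,j)$, which gives the bound on $\mathcal K(x)$. ∎

*Proof of Theorem 2.* For the upper bound, compute from the output $n$ a rational $\theta$ that comes within 1 of the minimum in Eq. (2). Then apply Theorem 1.

For the lower bound, fix $\varepsilon\in(0,1/8)$ and let $h+1=\lfloor(1-2\varepsilon)\Phi(\kappa_n,n)\rfloor$. Since $\kappa\le\Phi(\kappa,n)\le2\kappa+n$, we have $h\to\infty$ and $\ln h=O(\ln\kappa_n+\ln n)$.

Apply Lemma 5 with threshold $h+1$. Its strategy uses at most $\max\{e^{h+1},1/\omega\}+1$ children of any node. For large $n$, it therefore stays within the finite set $A$ of $n$-tuples whose entries are among the first $3^{h+2}$ strings.

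Lemma 7 now gives an input with $Q(x)\ge h$ and

$$\mathcal K(x|y_n)\le(1-\varepsilon)\kappa_n+O(\ln n+\ln\kappa_n)\le\kappa_n\tag{D1}$$

for large $n$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 3.* Fix $\varepsilon\in(0,1/8)$ and let $h+1=\lfloor(1-2\varepsilon)\Phi(\kappa_n,n')\rfloor$. By Eq. (7),

$$h=(1-2\varepsilon+o(1))\,\pi\sqrt{2(1-4\varepsilon)\kappa_nn/3}=o(n).$$

Initial configurations have no predecessors, so the runs of the inputs in $A_n$ form a tree with at least $D^n$ leaves. Lemma 6 applies to this tree with threshold $h+1$. Lemma 7 then gives an input in $A_n$ that obeys $Q(x)\ge h$ and Eq. (D1). Letting $\varepsilon\to0$ proves the lower bound.

For $E_D$ we have $m(x)=n$. As in the previous proof, Theorem 1 gives $W_n\le\Phi(\kappa_n,n)+1$, which matches the lower bound by Eq. (7). ∎

## Appendix E: Proof of Proposition 4

Fix $n$, and identify each configuration with the bit string $z$ that it holds. Call $z$ *marked* if $w(z0)>1/2$. The marked strings can be enumerated, and each obeys $w(z1)<1/2$.

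Suppose that some $n$-bit string has at least $r$ positions at which a 1 follows a marked prefix. The first such string found by a search is computable from $(n,r)$. It has complexity $O(\ln n)$ and heat at least $r\ln2$.

Otherwise, build $x$ from left to right, appending a 1 exactly when the current prefix is marked. This string has fewer than $r$ ones, so its complexity is $O(r\ln n)$. Every one of its steps has weight at most $1/2$, so $Q(x)\ge n\ln2$. ∎
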